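\documentclass[12pt]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\PCTR}{PCTR}
\newcommand{\SW}{\mathrm{SW}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\E}{\mathbb{E}}

\title{The Price of Anarchy of the Auction for Double-Wide Ads}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We determine the price of anarchy of the auction for double-wide ads of Gu,
P\'al and Ryan. If each advertiser submits one bid and does not bid above its
value, the price of anarchy is exactly $2/(1-e^{-2}) \approx 2.313$. For ads of
width at most $w$, where $w \ge 2$, it is exactly $w/(1-e^{-w})$. The value is
the same for pure, mixed, correlated and Bayes--Nash equilibria. The upper bound
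holds for all prices between zero and the bid, and for all click-through rates
that do not increase from left to right. We also show that with double-wide ads
a pure equilibrium without overbidding need not exist, and that the best one can
lose almost half of the welfare.
\end{abstract}

\section{Introduction}
\label{section:introduction}

Retail websites display their products in a grid and sell some of its squares to
advertisers. \citet{GPR} designed an auction for this setting in which an ad
covers one square (\emph{single-slot}) or two neighboring squares of a row
(\emph{double-wide}). The auction picks the layout that maximizes the sum of the
bids weighted by the click-through rates. For each click, an advertiser pays the
lowest bid that would have kept this layout. Without double-wide ads, this is
the generalized second-price (GSP) auction.

Such prices are not truthful, so a layout that is optimal for the bids need not
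be optimal for the advertisers' values. For the standard GSP auction, the loss
is known to be small. With complete information there is always an efficient
pure equilibrium \citep{EOS,Varian}, and every pure equilibrium without
overbidding is within a factor $1.282$ of the optimum \citep{Caragiannis}. For
the auction with double-wide ads, \citet[Section 5]{GPR} left the analysis of
equilibria as an open problem.

We determine the \emph{price of anarchy} of the auction, that is, the worst
ratio between the optimal welfare and the welfare in an equilibrium. Suppose
that ads have width at most $w$, where $w \ge 2$, that each advertiser submits
one bid, and that nobody overbids. Then the price of anarchy is
\[
\rho_w = \frac{w}{1-e^{-w}} \: .
\]
The upper bound allows correlated values, a random grid, non-separable
click-through rates that do not increase from left to right, and ads whose width
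is chosen by the auction. The matching lower bound uses only pure equilibria,
complete information, separable click-through rates, and widths $1$ and $w$.

We also show that the theorem on efficient equilibria does not survive. In some
instances with a small reserve price, pure equilibria exist but all of them
obtain only about a fraction $1-w^{-1/(w-1)}$ of the optimum. For double-wide
ads this fraction is one half. In another instance, with three ads, there is no
pure equilibrium. Both statements again assume that nobody overbids.

The usual way to bound the price of anarchy is to let each advertiser evict the
ads that cover its optimal place. This argument, which we recall in
Section~\ref{section:extensions}, gives about $6.33$ for double-wide ads. The
exact value needs an \emph{exchange inequality} that recovers two kinds of
welfare lost by that argument. First, an evicted ad can move on to its own
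optimal place. Second, evicting a wide ad frees squares that other ads can use.
The main step is to organize these moves so that each ad that should get more
clicks takes part in at least $3/2$ of them on average, while no ad is evicted
more than $w$ times.

Our work is related to other studies of GSP prices with optimal allocation. The
closest is that of \citet{Elzayn}, who consider ads of several types but of
equal size. They prove a lower bound of $4/3$ and an upper bound that depends on
the number of advertisers and on the position multipliers. \citet{Babaioff}
prove a bound of $4$ for gross substitutes and any mechanism that maximizes
declared welfare and charges at most the bids. Their argument applies to ads of
equal size, for which our theorem gives $\rho_2 < 2.314$. Unlike our theorem,
both earlier upper bounds also cover coarse correlated equilibria.

For ads of different sizes, \citet{CKSW} implemented GSP-like prices, and
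\citet{Aggarwal} bounded the price of anarchy of approximate allocation rules in
a model without position effects. \citet{Bachrach} showed that with text and
image ads, envy-free equilibria can be inefficient or fail to exist.
\citet{CW} showed that pure equilibria can fail to exist with non-separable
click-through rates and bid-independent tie-breaking. We know of no earlier
exact price of anarchy for position auctions with ads of different sizes.

\subsection{Structure of the paper}

In Section~\ref{section:model}, we define the click-through rates, the auctions
and their equilibria.

In Section~\ref{section:exchange}, we prove the exchange inequality. It is a
statement about layouts and does not involve prices.

In Section~\ref{section:upper}, we use it to prove that the price of anarchy is
at most $\rho_w$.

In Section~\ref{section:lower}, we prove the matching lower bound, the bound for
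the best pure equilibrium, and the non-existence result.

In Section~\ref{section:extensions}, we consider advertisers with several bids
and coarse equilibria. For these we obtain only a weaker upper bound.

\section{Model}
\label{section:model}

In this section, we define the game played by the advertisers. Throughout the
paper, $w \ge 2$ is an integer and $\lambda = 1-e^{-w}$.

\subsection{Click-through rates}

The squares of the grid are numbered in row-major order. The squares available
for ads are partitioned into \emph{segments}, each consisting of consecutive
squares of one row. There are $N$ ads, each from a different advertiser. Every
ad has a set of admissible widths contained in $\{1,\dots,w\}$.

A \emph{placement} of an ad is an interval of squares that lies in a segment and
has an admissible width. Each placement of each ad has a non-negative
click-through rate. A \emph{layout} $\pi$ consists of pairwise disjoint
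placements of distinct ads. We denote by $x_i(\pi)$ the click-through rate of ad
$i$ in $\pi$, which is zero if the ad is not shown.

\begin{definition}[Monotone click-through rates]
The click-through rates are \emph{monotone} if moving a placement one square to
the left within its segment never decreases its click-through rate.
\end{definition}

The \emph{separable model} is the following special case. Each ad is either
single-slot or \emph{wide}, that is, of width $w$. If ad $i$ starts at square
$j$, its click-through rate is
\[
\PCTR_{i,j} =
\begin{cases}
\alpha_i \beta_j & \text{if ad $i$ is single-slot,} \\
\alpha_i \gamma_j & \text{if ad $i$ is wide.}
\end{cases}
\]
The ad factors $\alpha_i$ are positive. The position multipliers $\beta_j$ and
$\gamma_j$ are positive and non-increasing in $j$. For $w=2$, this is the model
of \citet{GPR}. Scaling all click-through rates by a constant changes nothing
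below, so we allow them to exceed $1$.

\subsection{Auctions}

Advertiser $i$ has a value $v_i$ per click and submits a bid $b_i$. There is a
reserve price $r \ge 0$. Ads with $v_i < r$ are left out of the instance. We
always assume that $r \le b_i \le v_i$.

An \emph{optimal-layout auction} chooses a layout $\pi$ that maximizes the
\emph{declared welfare} $\sum_i b_i x_i(\pi)$ and charges prices per click with
$0 \le p_i \le b_i$. The tie-breaking and pricing rules are otherwise arbitrary
measurable functions. The utility of advertiser $i$, the welfare and the optimal
welfare are
\[
u_i(b) = (v_i-p_i)\,x_i(\pi) \: , \qquad
\SW = \sum_i v_i x_i(\pi) \: , \qquad
\OPT = \max_{\pi'} \sum_i v_i x_i(\pi') \: .
\]

The \emph{GSP-like auction} is the following optimal-layout auction for the
separable model. Ads of the same width are ranked by their \emph{scores}
$b_i\alpha_i$. The auction chooses an optimal layout in which the top-ranked
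wide ads appear in order of rank, and the single-slot ads fill the remaining
squares from the beginning in order of rank. Such a layout exists by the
rearrangement inequality. The price $p_i$ is the smallest bid, not below $r$, at
which this layout is still optimal and the score of ad $i$ is still at least
that of the next ad of its width.\footnote{For $w=2$, this is the rule described
in words by \citet[Section 4]{GPR}. Their closed formulas compare the chosen
layout only with layouts that still show ad $i$. Every lower bound on a price in
Section~\ref{section:lower} comes from such a layout, from the next score, or
from $r$. Hence the results hold under that reading as well.}

\subsection{Equilibria}

A \emph{pure equilibrium} of an instance is a bid vector at which no advertiser
$i$ gains by switching to another bid in $[r,v_i]$. For the upper bound we use a
much broader notion.

\begin{definition}[Equilibrium]
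\label{definition:equilibrium}
Consider a joint distribution of the grid, the click-through rates, the values
and the bids, with $\E[\OPT] < \infty$. It is an \emph{equilibrium} if, for
every $i$ and every measurable function $\varphi$ with
$\varphi(v_i,b_i) \in [r,v_i]$,
\[
\E\big[u_i(b)\big] \ge \E\big[u_i(\varphi(v_i,b_i), b_{-i})\big] \: .
\]
\end{definition}

Pure, mixed and correlated equilibria satisfy the definition. So do Bayes--Nash
equilibria with arbitrarily correlated values. By averaging, the inequality also
holds for randomized $\varphi$.

\section{Exchange inequality}
\label{section:exchange}

In this section, we bound the declared welfare that is lost when one ad is
forced into a better place. Fix monotone click-through rates, a bid vector $b$,
a layout $\pi$ that maximizes the declared welfare, and another layout $\pi^*$.
We assume that $\pi^*$ is \emph{packed}, that is, in each segment it covers an
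initial run of squares. Write $x_i = x_i(\pi)$ and $x_i^* = x_i(\pi^*)$.

Ad $i$ is a \emph{gainer} if $x_i^* > x_i$. Let $G$ be the set of gainers. The
\emph{loss} of a gainer $i$ is
\[
\ell_i = \min \Big\{ \sum_j b_j \big(x_j - x_j(\pi')\big) ~:~
\text{$\pi'$ is a layout with } x_i(\pi') \ge x_i^* \Big\} \: .
\]

\begin{lemma}[Exchange inequality]
\label{lemma:exchange}
Let $c_i \in [0,1]$ for each $i \in G$, and define
\[
R_i =
\begin{cases}
c_i \ell_i + \frac32 b_i (x_i^* - x_i) - (w-1+c_i)\, b_i x_i & \text{if $i \in G$,} \\
b_i (x_i^* - w x_i) & \text{if $i \notin G$.}
\end{cases}
\]
Then $\sum_i R_i \le 0$.
\end{lemma}

The proof has two steps. In Section~\ref{subsection:pieces}, we cut two versions
of $\pi^*$ into pieces. In Section~\ref{subsection:merging}, we merge the pieces
into modifications of $\pi$. Summing over such modifications is in the spirit of
the analysis of local search for set packing \citep{AH}.

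\subsection{Pieces}
\label{subsection:pieces}

A \emph{piece} is a set of placements. It \emph{meets} an interval of squares if
one of its placements intersects that interval.

\begin{lemma}[Two families of pieces]
\label{lemma:pieces}
For each $h \in \{1,2\}$, there are two families $F_0$ and $F_1$ of pieces,
involving only ads shown in $\pi^*$, with the following properties.
\begin{enumerate}
\item The placements in each family form a layout. Each placement of an ad $i$
has click-through rate at least $x_i^*$.
\item Each placement of $\pi$ is met by at most one piece of $F_0$ and by at
most $w-1$ pieces of $F_1$.
\item Each ad shown in $\pi^*$ \emph{owns} one piece, and this piece places it.
No piece has two owners.
\item Each ad shown in $\pi^*$ is placed by $F_0$ for both values of $h$, and by
$F_1$ for at least one value of $h$.
\end{enumerate}
\end{lemma}

\begin{proof}
A \emph{tile} is a placement of $\pi$ or an available square not covered by
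$\pi$. The tiles partition each segment and have length at most $w$. In each
segment, list the placements of $\pi^*$ from left to right. Start a new
\emph{block} at every placement that begins at the first square of a tile. Since
$\pi^*$ is packed, the first placement of each segment starts a block, and there
are no gaps inside a block. No tile meets two blocks. The pieces of $F_0$ are
the blocks.

Each piece of $F_1$ is a single placement. A block with placements
$T_1,\dots,T_m$, from left to right, contributes to $F_1$ as follows.
\begin{itemize}
\item If $h=1$, omit $T_1$ and move $T_2,\dots,T_m$ one square to the left.
\item If $h=2$, keep $T_1$, omit $T_2$ if it exists, and move $T_3,\dots,T_m$
one square to the left.
\end{itemize}
The omitted ad, if there is one, owns the block. Every other ad owns its piece
in $F_1$. This gives properties 3 and 4. The new placements are pairwise
disjoint and lie within the squares of their block. Together with monotonicity,
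this gives property 1.

It remains to count the pieces of $F_1$ that meet a tile. A tile of length $1$
is met by at most $1 \le w-1$ of them. Consider a tile of length $k \ge 2$. We
claim that no placement of $F_1$ begins at its last square. A kept placement
$T_1$ begins at the first square of a tile. A placement $T_j$ with $j \ge 2$
begins at a square that is not the first of its tile, so after the move it
begins at a square that is not the last of its tile. This proves the claim.
Hence every placement of $F_1$ that meets the tile contains one of its first
$k-1$ squares. These placements are disjoint, so there are at most
$k-1 \le w-1$ of them.
\end{proof}

\subsection{Merging the pieces}
\label{subsection:merging}

\begin{proof}[Proof of Lemma~\ref{lemma:exchange}]
The sum $\sum_i R_i$ is an affine function of $(c_i)_{i \in G}$. We can
therefore assume that $c_i \in \{0,1\}$. Let $A = \{i \in G : c_i = 1\}$.

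Fix $h$ and take the families from Lemma~\ref{lemma:pieces}. Delete each
non-gainer from any piece that it does not own. Let $n_j$ be the number of
pieces that place ad $j$. Then $n_j=0$ if $j$ is not shown in $\pi^*$, $n_j=1$
for the other non-gainers, and $n_j \in \{1,2\}$ for gainers.

We build a directed graph on the pieces. Consider an ad $j \notin A$ that is
shown in both $\pi$ and $\pi^*$, and let $P_j$ be the piece it owns. If some
piece \emph{of the same family as $P_j$} meets the placement of $j$ in $\pi$,
choose one such piece and draw an edge from $P_j$ to it. Loops are allowed. A
\emph{group} is a connected component of the graph, with directions ignored.

Each piece has at most one outgoing edge. A group of $m$ pieces has at least
$m-1$ edges, so at most one of its pieces has no outgoing edge. In particular,
the pieces owned by the ads of $A$ lie in distinct groups.

A group \emph{disturbs} ad $j$ if it places $j$ or meets the placement of $j$ in
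$\pi$. For a group $g$, remove from $\pi$ all ads disturbed by $g$ and add the
placements of $g$. The result $\pi_g$ is a layout, because $g$ lies within one
family. Let
\[
L_g = \sum_j b_j \big(x_j - x_j(\pi_g)\big) \: .
\]
The optimality of $\pi$ gives $L_g \ge 0$. If $g$ contains the piece owned by
$i \in A$, then $L_g \ge \ell_i$. Let $d_j$ be the number of groups that disturb
ad $j$. Exactly $n_j$ groups place $j$, each time with click-through rate at
least $x_j^*$. Therefore
\begin{equation}
\label{equation:groups}
\sum_{i \in A} \ell_i \le \sum_g L_g \le \sum_j b_j (d_j x_j - n_j x_j^*) \: .
\end{equation}

We need to bound $d_j$ only if $j$ is shown in $\pi$, since otherwise $x_j=0$.
At most $w$ pieces meet its placement, so $d_j \le w + n_j$. If, in addition,
$j \notin A$ and $j$ is shown in $\pi^*$, then $d_j \le w + n_j - 1$. Indeed, if
$P_j$ has an outgoing edge, one group both places $j$ and meets its placement.
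If $P_j$ has no outgoing edge, only pieces of the other family meet the
placement, and there are at most $w-1$ of those. It follows that
\[
d_j x_j - n_j x_j^* \le
\begin{cases}
(w-1+c_j)\,x_j - n_j (x_j^* - x_j) & \text{if $j \in G$,} \\
w x_j - x_j^* & \text{if $j \notin G$.}
\end{cases}
\]
Substitute this into \eqref{equation:groups} and average over $h \in \{1,2\}$.
By property 4, the average of $n_j$ is at least $3/2$ for every gainer. The
result is $\sum_i R_i \le 0$.
\end{proof}

\section{Upper bound}
\label{section:upper}

In this section, we prove the main theorem.

\begin{theorem}[Upper bound]
\label{theorem:upper}
Let $w \ge 2$. Suppose that the ads have width at most $w$, the click-through
rates are monotone, and each advertiser submits one bid in $[r,v_i]$. Then every
equilibrium of every optimal-layout auction satisfies
\[
\E[\OPT] \le \frac{w}{1-e^{-w}} \, \E[\SW] \: .
\]
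\end{theorem}

\subsection{Deviation}

We use a random bid $s$ with density proportional to $1/(v_i-s)$, as in
\citet{Caragiannis} and \citet{ST}. As the framework of \citet{ST} allows, the
deviation depends on the current bid. Ours only raises the bid. The higher the
current bid, the more of the required welfare is already supplied by the term
$\frac32 b_i(x_i^*-x_i)$ of the exchange inequality, and the less the advertiser
needs to deviate. The next lemma gives the parameters as functions of
$t = b_i/v_i$.

\begin{lemma}[Parameters]
\label{lemma:parameters}
For $0 \le t < 2\lambda/3$, define
\[
z = \max\Big\{ \lambda - \frac t2, \frac{1+t}2 \Big\} \: , \qquad
c = \frac{\lambda - 3t/2}{z-t} \: , \qquad
\Lambda = \ln \frac{1-t}{1-z} \: .
\]
Then $t < z < 1$, $0 < c \le 1$, and
\begin{equation}
\label{equation:parameters}
\big(w + \tfrac12 + c\big)\, t + c\Lambda \le w \: .
\end{equation}
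\end{lemma}

\begin{proof}
The bounds on $z$ and $c$ are immediate. The two terms in the maximum are equal
at $t_0 = \lambda - 1/2$, and $0 < t_0 < 2\lambda/3$.

\textbf{Case 1: $t \ge t_0$.} Here $z=(1+t)/2$, $c = (2\lambda-3t)/(1-t)$ and
$\Lambda = \ln 2 < 0.7$. It suffices to show that
\[
(1-t)\big(w(1-t) - t/2\big) - (2\lambda - 3t)(t+0.7) \ge 0 \: .
\]
If $w=2$, then $2\lambda < 1.73$ and the left-hand side is at least
$5.5t^2 - 4.13t + 0.789$. If $w \ge 3$, then $2\lambda < 2$ and the left-hand
side is at least $6.5t^2 - 6.4t + 1.6$. The discriminants are
$17.0569-17.358$ and $40.96-41.6$. Both are negative, so both quadratics are
positive.

\textbf{Case 2: $t \le t_0$.} Here $z = \lambda - t/2$ and $c=1$. The left-hand
side of \eqref{equation:parameters} is
\[
f(t) = \big(w+\tfrac32\big)t + \ln(1-t) - \ln\big(e^{-w} + t/2\big) \: .
\]
Its second derivative is $(t+2e^{-w})^{-2} - (1-t)^{-2}$, which is non-negative
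on $[0,t_0]$. We have $f(0)=w$, and $f(t_0) \le w$ by Case 1. By convexity,
$f \le w$ on $[0,t_0]$.
\end{proof}

We now define the deviation of advertiser $i$. Let $t = b_i/v_i$, with $t=1$ if
$v_i=0$. If $t \ge 2\lambda/3$, the advertiser keeps its bid and we set $c_i=0$.
Otherwise, take $z$, $c$ and $\Lambda$ from Lemma~\ref{lemma:parameters} and set
$c_i=c$. The advertiser draws a new bid $s \in (b_i, z v_i)$ with density
\[
\frac{c}{w\,(v_i - s)} \: ,
\]
and keeps $b_i$ with the remaining probability. This is possible because the
density has total mass $c\Lambda/w$, which is at most $1$ by
\eqref{equation:parameters}. The deviation depends only on $v_i$ and $b_i$, and
it stays in $[r,v_i]$.

\subsection{Proof of the upper bound}

\begin{proof}[Proof of Theorem~\ref{theorem:upper}]
Fix the grid, the click-through rates, the values and the bids. Let $D_i$ be $w$
times the expected change in the utility of advertiser $i$ when it alone
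deviates. We prove that
\begin{equation}
\label{equation:pointwise}
\sum_i D_i \ge \lambda \, \OPT - w \, \SW \: .
\end{equation}
In an equilibrium $\E[D_i] \le 0$ for all $i$, so the theorem follows by taking
expectations.

Let $\pi$ be the layout chosen by the auction and let $\pi^*$ be a layout with
welfare $\OPT$. By monotonicity, we can take $\pi^*$ to be packed. We apply
Lemma~\ref{lemma:exchange} with the numbers $c_i$ defined above. Since
$\sum_i R_i \le 0$, inequality \eqref{equation:pointwise} follows once we show
that, for every $i$,
\begin{equation}
\label{equation:per-ad}
D_i + R_i \ge v_i (\lambda x_i^* - w x_i) \: .
\end{equation}

\textbf{Case 1: $t \ge 2\lambda/3$.} Here $D_i = c_i = 0$. If $i$ is a gainer,
then $\frac32 b_i \ge \lambda v_i$ and $b_i \le v_i$ give
\[
R_i \ge \lambda v_i (x_i^* - x_i) - (w-1) v_i x_i \ge v_i(\lambda x_i^* - w x_i) \: .
\]
If $i$ is not a gainer, then $x_i^* - w x_i \le 0$ and hence
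$R_i \ge v_i(x_i^* - w x_i)$, which implies \eqref{equation:per-ad}.

\textbf{Case 2: $t < 2\lambda/3$.} Let $W(s)$ be the maximum declared welfare at
the bids $(s,b_{-i})$, and let $X(s)$ be the click-through rate that ad $i$
receives there. The function $W$ is a maximum of finitely many affine functions,
and $W'(s) = X(s)$ except at finitely many points. Prices lie between zero and
the bid, so $u_i(s,b_{-i}) \ge (v_i-s)X(s)$ and $u_i(b) \le v_i x_i$. Therefore
\begin{equation}
\label{equation:gain}
D_i = c \int_{b_i}^{z v_i} \frac{u_i(s,b_{-i}) - u_i(b)}{v_i - s} \, ds
\ge c\,\big(W(z v_i) - W(b_i)\big) - c \Lambda v_i x_i \: .
\end{equation}
Recall that $c(z-t) = \lambda - 3t/2$.

Suppose that $i$ is a gainer. The layout that attains the minimum in the
definition of $\ell_i$ shows that
$W(zv_i) - W(b_i) \ge (z-t) v_i x_i^* - \ell_i$. When we add $R_i$ to
\eqref{equation:gain}, the terms with $\ell_i$ cancel and we get
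\[
D_i + R_i \ge v_i \Big( \lambda x_i^* - \big[ (w+\tfrac12+c)\,t + c\Lambda \big] x_i \Big) \: .
\]
By \eqref{equation:parameters}, this implies \eqref{equation:per-ad}.

Suppose that $i$ is not a gainer. The layout $\pi$ shows that
$W(zv_i) - W(b_i) \ge (z-t) v_i x_i$. Thus
\begin{align*}
D_i + R_i
& \ge v_i \Big( t x_i^* + \big[ \lambda - \tfrac32 t - wt - c\Lambda \big] x_i \Big) \\
& \ge v_i \big( t x_i^* + (\lambda - t) x_i - w x_i \big) \\
& \ge v_i (\lambda x_i^* - w x_i) \: .
\end{align*}
The second inequality uses \eqref{equation:parameters} and $ct \ge 0$. The third
uses $t < \lambda$ and $x_i \ge x_i^*$.
\end{proof}

Inequality \eqref{equation:pointwise} also covers approximate equilibria. If
advertiser $i$ can gain at most $\varepsilon_i$ from the deviations in
Definition~\ref{definition:equilibrium}, then
$\E[\SW] \ge \E[\OPT]/\rho_w - \sum_i \varepsilon_i$.

\section{Lower bounds}
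\label{section:lower}

In this section, we consider pure equilibria of the GSP-like auction in the
separable model. In Section~\ref{subsection:ladder}, we describe a family of
instances. We use it for the worst equilibrium in
Section~\ref{subsection:worst} and for the best equilibrium in
Section~\ref{subsection:best}. In Section~\ref{subsection:none}, we give an
instance with no pure equilibrium.

\subsection{Ladder instances}
\label{subsection:ladder}

The parameters are a reserve price $r>0$, a positive integer $M$, thresholds
$0 < \theta_1 < \dots < \theta_K$, and multipliers $0 < a_0 < \dots < a_K$. For
$k = 0,\dots,K$, let
\[
C_k = \sum_{j=1}^k \theta_j (a_j - a_{j-1}) \: .
\]

The grid has $w$ columns. It starts with $M$ rows of \emph{level} $K$, followed
by one row of each of the levels $K-1,\dots,1$. We call these the \emph{full}
rows, and each of them is one segment. They are followed by $wM$ rows of level
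$0$, each with one available square. At level $k$, the single-slot multiplier is
$a_k$. At level $k \ge 1$, the wide multiplier is $C_k + wr(a_k-a_0)$.
Multipliers of positions where an ad does not fit are irrelevant, and we fill
them in monotonically.

There are $wM$ single-slot ads with value $1+r$ and ad factor $1$. There are
$M+K$ wide ads with value $r$ and ad factor $1/r$. A wide ad can only bid $r$,
so its score is $1$. The \emph{net bid} and \emph{net price} of a single-slot ad
are its bid and price minus $r$. At level $k$ and net price $p$, its utility is
$(1-p)a_k$.

Split the single-slot ads by rank into $M$ \emph{teams} of $w$ ads. In the
layout chosen by the auction, each team occupies a full row or sits at level
$0$, and every other full row holds a wide ad. Conversely, every such assignment
of the teams is a layout. Up to an additive constant, its declared welfare is
the sum over the teams of
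\[
\phi_s(k) = s a_k - C_k \: ,
\]
where $s$ is the sum of the team's net bids and $k$ is its level. Note that
\begin{equation}
\label{equation:step}
\phi_s(k) - \phi_s(k-1) = (s - \theta_k)(a_k - a_{k-1}) \: .
\end{equation}

The \emph{low layout} is the one with all teams at level $0$. Its welfare is
\[
wM(1+r)a_0 + M\big(C_K + wr(a_K-a_0)\big) + O(1) \: ,
\]
where the last term does not depend on $M$. Placing all teams at level $K$ shows
that $\OPT \ge wM(1+r)a_K$. Hence, as $M \to \infty$ and $r \to 0$ with the
other parameters fixed, the low layout satisfies
\begin{equation}
\label{equation:ratio}
\frac{\SW}{\OPT} \le \frac{w a_0 + C_K}{w a_K} + o(1) \: .
\end{equation}

\begin{lemma}[Low equilibrium]
\label{lemma:low}
Suppose that $(1-\theta_k)a_k \le a_0$ for $k=1,\dots,K$. Then the vector in
which all net bids are zero is a pure equilibrium, and it yields the low layout.
\end{lemma}

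\begin{proof}
By \eqref{equation:step}, a team with sum zero is always placed at level $0$. So
each single-slot ad has utility $a_0$. Suppose that one of them raises its bid.
If it stays at level $0$, it does not gain. Suppose it reaches level $k \ge 1$.
All other teams are at level $0$, so its team could be moved to level $k-1$. By
\eqref{equation:step}, its net price is at least $\theta_k$. Its utility is thus
at most $(1-\theta_k)a_k \le a_0$.
\end{proof}

The lemma also holds for small $r$ if the wide ads have value $1$ and ad factor
$1$, and bid $1$. They outnumber the full rows, so a wide ad that lowers its bid
is not shown.

\subsection{The worst equilibrium}
\label{subsection:worst}

We choose the ladder so that $(1-\theta_k)a_k$ is constant. The same
equal-utility curve appears in the tight example for first-price auctions with
correlated values \citep{Syrgkanis}. Here it is realized by rows of the grid,
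without any randomness. That narrow ads bidding zero can be shut out by a large
ad was observed by \citet{Bachrach}.

\begin{theorem}[Matching lower bound]
\label{theorem:worst}
For every $w \ge 2$ and $\varepsilon>0$, there is a separable instance with
widths $1$ and $w$ in which the GSP-like auction has a pure equilibrium with
$\OPT \ge (\rho_w - \varepsilon)\,\SW$.
\end{theorem}

\begin{proof}
Let $a_k = e^{-w(1-k/K)}$ and $\theta_k = 1 - a_0/a_k$. Then
Lemma~\ref{lemma:low} applies. We have $a_0 = e^{-w}$ and $a_K=1$. As
$K \to \infty$,
\[
C_K \to \int_{a_0}^1 \Big(1 - \frac{a_0}{x}\Big) dx = 1 - a_0 - w a_0 \: .
\]
So the fraction on the right-hand side of \eqref{equation:ratio} tends to
$(1-e^{-w})/w = 1/\rho_w$. Choose $K$ large, and then $M$ large and $r$ small.
\end{proof}

Theorems~\ref{theorem:upper} and~\ref{theorem:worst} show that the price of
anarchy of the GSP-like auction is exactly $\rho_w$ for every solution concept
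between pure equilibria and Definition~\ref{definition:equilibrium}.

\subsection{The best equilibrium}
\label{subsection:best}

One might hope that the low layout is only a failure of coordination. The next
theorem shows that it can be the only outcome of pure equilibria. We choose the
ladder so that the highest bidder in a team prefers to bid a little less and let
the whole team move down one level.

\begin{theorem}[All pure equilibria can be inefficient]
\label{theorem:best}
For every $w \ge 2$ and $\varepsilon>0$, there is a separable instance with
widths $1$ and $w$ and a positive reserve price in which the GSP-like auction,
with bids in $[r,v_i]$, has a pure equilibrium, and every pure equilibrium
satisfies
\[
\SW \le \big(1 - w^{-1/(w-1)} + \varepsilon\big)\,\OPT \: .
\]
\end{theorem}

\begin{proof}
Let $\sigma = w^{-1/(w-1)}$ and $T = w(1-\sigma)$. For a small $\delta>0$, let
$\theta_1 = \delta$ and $\theta_k = (2w+k-2)\delta$ for $k \ge 2$. Let $K$ be
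the largest index with $\theta_K \le T$. Define
\[
a_0 = 1 \: , \qquad a_1 = 1 + \frac{\delta}{w} \: , \qquad
a_k = a_{k-1} \Big( 1 + \frac{\delta}{1 - \theta_{k-1}/w} \Big)
\quad \text{for $k \ge 2$.}
\]
Direct substitution gives
\begin{align}
\label{equation:first-level}
(1-p)\,a_1 & < a_0 && \text{if $p \ge \theta_1/w$,} \\
\label{equation:other-levels}
(1-p)\,a_k & < (1-p+\delta)\,a_{k-1} && \text{if $k \ge 2$ and $p \ge \theta_k/w$.}
\end{align}
Taking $p=\theta_k$ and using $\theta_k - \delta \ge \theta_{k-1}$, we get
$(1-\theta_k)a_k < a_0$ by induction. So a pure equilibrium exists by
Lemma~\ref{lemma:low}.

As $\delta \to 0$, we have $a_k = (1-\theta_k/w)^{-w} + o(1)$ uniformly in $k$.
Hence $a_K \to \sigma^{-w}$, and integration by parts gives
\[
C_K \to T\sigma^{-w} - \int_0^T \Big(1 - \frac{\theta}{w}\Big)^{-w} d\theta
= T\sigma^{-w} - \frac{w(\sigma^{1-w}-1)}{w-1} = T\sigma^{-w} - w \: .
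\]
The fraction on the right-hand side of \eqref{equation:ratio} thus tends to
$T/w = 1-\sigma$. It remains to prove that every pure equilibrium yields the low
layout.

Suppose that a pure equilibrium yields an assignment $\mu$ with a team above
level $0$. Let $P$ be the last such team in the ranking and let $k$ be its
level. No team is at levels $1,\dots,k-1$. Let $i$ be the first ad of $P$, let
$p$ be its net price, and let $q$ be the sum of the net bids of the other ads of
$P$. The team could be moved to level $k-1$, so \eqref{equation:step} gives
$p + q \ge \theta_k$. The price is at least the next bid, so $q \le (w-1)p$.
Therefore $p \ge \theta_k/w$.

If $k=1$, then by \eqref{equation:first-level} ad $i$ gains by lowering its net
bid to zero. So let $k \ge 2$. No team is at level $1$, and hence every team at
level $0$ has sum at most $\theta_1 = \delta \le p-\delta$. Let ad $i$ lower its
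net bid to $y \in (p-\delta,p)$. This is below all net bids in earlier teams and
above all net bids in later teams. Up to exchanging ads with equal bids, the
teams stay the same. The new sum of $P$ is $s = y+q > \theta_{k-1}$, so $\phi_s$
is strictly increasing on $\{0,\dots,k-1\}$.

We claim that $P$ now gets level at least $k-1$. Let $V(j)$ be the largest total
contribution of the other teams when $P$ is at level $j$. Clearly
$V(j) \le V(0)$, so the claim follows if $V(k-1)=V(0)$. Among the assignments of
the other teams that attain $V(0)$, let $\nu$ agree with $\mu$ on as many teams
as possible. Suppose that a team $Q_1$ uses the row of level $k-1$ in $\nu$. As
long as $Q_j$ has a full row in $\mu$ and this row is used by a team in $\nu$,
call that team $Q_{j+1}$. The row of level $k-1$ holds no team in $\mu$, so the
sequence has no repetitions and ends. In $\mu$, we can move all the $Q_j$ to
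their places in $\nu$, and by the optimality of $\mu$ this does not increase
their total contribution. In $\nu$, we can move them all to their places in
$\mu$, and this therefore does not decrease it. This contradicts the choice of
$\nu$. So $\nu$ does not use level $k-1$, and the claim follows.

The new utility of ad $i$ is at least $(1-y)a_{k-1}$. For $y$ close to
$p-\delta$, this exceeds $(1-p)a_k$ by \eqref{equation:other-levels}. So the
bids were not an equilibrium.
\end{proof}

For double-wide ads, the worst-case ratio of the best pure equilibrium, over
instances that have one, is thus between $2$ and $\rho_2$. We do not know its
exact value.

\subsection{No pure equilibrium}
\label{subsection:none}

\begin{theorem}[Non-existence]
There is a separable instance with one single-slot ad, two double-wide ads and
$r=0$ in which the GSP-like auction has no pure equilibrium with bids in
$[0,v_i]$, regardless of how ties are broken.
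\end{theorem}

\begin{proof}
The first row has two available squares, which we label $1,2$. The second row
has three, which we label $3,4,5$. Let $\varepsilon = 1/200$ and
\[
(\beta_1,\dots,\beta_5) = \big(2, \tfrac32, 1+2\varepsilon, 1+\varepsilon, 1\big) \: , \qquad
(\gamma_1,\gamma_3,\gamma_4) = (1+2\varepsilon, 1+\varepsilon, 1) \: .
\]
All ad factors are $1$. The single-slot ad has value $1$ and both double-wide
ads have value $2$. Suppose there is a pure equilibrium in which the single-slot
ad bids $s$ and the double-wide ads bid $d_1 \ge d_2$.

A double-wide ad that bids $y>s$ is always shown. Indeed, if the other one bids
$d$, a layout without the first has declared welfare at most
$2s+(1+2\varepsilon)d$, while showing all three ads can give
$(1+2\varepsilon)(d+s)+y$. So each double-wide ad has utility at least $2-s>0$
in the equilibrium. Both are shown, one in each row. The one in the first row
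has the higher bid and pays at least $d_2$. Hence
$2-s \le (1+2\varepsilon)(2-d_2)$, and so $s \ge d_2 - 4\varepsilon$.

Suppose that the single-slot ad bids $y \in (d_2 + 8\varepsilon, 1]$. Then it
gets square $1$, because
\[
2y + (1+\varepsilon)d_1 > (1+2\varepsilon)(y+d_1+d_2)
\]
and the right-hand side bounds every layout that does not place it in the first
row. Its utility is then at least $2(1-y)$, while in the equilibrium it is at
most $1+2\varepsilon$. Therefore $d_2 \ge 1/2 - 9\varepsilon > 0.4$. This also
holds if no such $y$ exists. It follows that
$s \ge d_2 - 4\varepsilon > d_2/2$.

The second row contributes $(1+2\varepsilon)s + d_2$ if the single-slot ad comes
first, and $s + (1+\varepsilon)d_2$ if it comes last. Since $s > d_2/2$, it
comes first and pays at least $d_2/2 > 0.2$. Its utility is at most
$1.01 \cdot 0.8 < 0.9$. The double-wide ads cover at most four of the five
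squares, so with the bid $0.1$ it would still be shown, with utility at least
$0.9$. This is a contradiction.
\end{proof}

\section{Extensions}
\label{section:extensions}

\citet{GPR} also let an advertiser submit several ads, each with its own bid. In
one variant at most one of them is shown, and in the other any subset can be
shown. Theorem~\ref{theorem:upper} covers the first variant when the versions of
an ad share one value and one bid. It does not cover separate bids. It also does
not cover \emph{coarse} equilibria, in which $\varphi$ in
Definition~\ref{definition:equilibrium} may depend only on the advertiser's
values. For these cases, the standard argument \citep{Babaioff,ST} gives a
weaker bound, which we include for comparison.

\begin{theorem}[Several bids and coarse equilibria]
Let $r=0$ and let the ads have width at most $w$. In either variant, suppose
that utilities are additive over an advertiser's ads and that no bid exceeds the
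corresponding value. Then every coarse equilibrium of an optimal-layout auction
satisfies
\[
\E[\OPT] \le \frac{e}{e-1}\,(w+2)\,\E[\SW] \: .
\]
\end{theorem}

\begin{proof}
Fix an instance and bids. Let $\pi$ be the chosen layout and $B$ its declared
welfare, and let $\pi^*$ be a layout with welfare $\OPT$. Let advertiser $f$ bid
$t$ times its values, where $t$ has density $1/(1-t)$ on $[0,1-1/e]$. Let
$W_f(t)$ be the resulting maximum declared welfare. Except at finitely many $t$,
the advertiser receives value $W_f'(t)$ and pays at most $tW_f'(t)$. Its
expected utility is thus at least $W_f(1-1/e) - W_f(0)$, and $W_f(0) \le B$.

Remove from $\pi$ the ads of $f$ and all ads that meet the placements of $f$ in
$\pi^*$. Let $H_f$ be the declared welfare of the removed ads. Adding the
placements of $f$ in $\pi^*$ shows that
$W_f(1-1/e) \ge B - H_f + (1-1/e)\OPT_f$, where $\OPT_f$ is the value of $f$ in
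$\pi^*$. Each ad is removed for at most $w+1$ advertisers, so
$\sum_f H_f \le (w+1)B \le (w+1)\SW$. The utilities at the original bids sum to
at most $\SW$. The equilibrium condition now gives
$\E[\SW] \ge (1-1/e)\,\E[\OPT] - (w+1)\,\E[\SW]$.
\end{proof}

\begin{thebibliography}{13}

\bibitem[Aggarwal et~al.(2022)]{Aggarwal}
G.~Aggarwal, K.~Bhawalkar, A.~Mehta, D.~Mohan, and A.~Psomas.
Simple mechanisms for welfare maximization in rich advertising auctions.
arXiv:2206.02948, 2022.

\bibitem[Arkin and Hassin(1998)]{AH}
E.~M. Arkin and R.~Hassin.
On local search for weighted $k$-set packing.
\emph{Mathematics of Operations Research}, 23(3):640--648, 1998.

\bibitem[Babaioff et~al.(2014)]{Babaioff}
M.~Babaioff, B.~Lucier, N.~Nisan, and R.~Paes~Leme.
On the efficiency of the Walrasian mechanism.
In \emph{Proceedings of EC}, 2014. arXiv:1311.0924.

\bibitem[Bachrach et~al.(2014)]{Bachrach}
Y.~Bachrach, S.~Ceppi, I.~A. Kash, P.~Key, and D.~Kurokawa.
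Optimising trade-offs among stakeholders in ad auctions.
In \emph{Proceedings of EC}, pages 75--92, 2014.

\bibitem[Caragiannis et~al.(2015)]{Caragiannis}
I.~Caragiannis, C.~Kaklamanis, P.~Kanellopoulos, M.~Kyropoulou, B.~Lucier,
R.~Paes~Leme, and \'E.~Tardos.
Bounding the inefficiency of outcomes in generalized second price auctions.
\emph{Journal of Economic Theory}, 156:343--388, 2015.

\bibitem[Cavallo and Wilkens(2014)]{CW}
R.~Cavallo and C.~A. Wilkens.
GSP with general independent click-through-rates.
In \emph{Proceedings of WINE}, pages 400--416, 2014.

\bibitem[Cavallo et~al.(2017)]{CKSW}
R.~Cavallo, P.~Krishnamurthy, M.~Sviridenko, and C.~A. Wilkens.
Sponsored search auctions with rich ads.
In \emph{Proceedings of WWW}, 2017. arXiv:1701.05948.

\bibitem[Edelman et~al.(2007)]{EOS}
B.~Edelman, M.~Ostrovsky, and M.~Schwarz.
Internet advertising and the generalized second-price auction: Selling billions
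of dollars worth of keywords.
\emph{American Economic Review}, 97(1):242--259, 2007.

\bibitem[Elzayn et~al.(2021)]{Elzayn}
H.~Elzayn, R.~Colini-Baldeschi, B.~Lan, and O.~Schrijvers.
Equilibria in auctions with ad types.
arXiv:2103.06177, 2021.

\bibitem[Gu et~al.(2022)]{GPR}
J.~Gu, D.~P\'al, and K.~Ryan.
Auction for double-wide ads.
arXiv:2207.04172, 2022.

\bibitem[Syrgkanis(2014)]{Syrgkanis}
V.~Syrgkanis.
\emph{Efficiency of Mechanisms in Complex Markets}.
PhD thesis, Cornell University, 2014.

\bibitem[Syrgkanis and Tardos(2013)]{ST}
V.~Syrgkanis and \'E.~Tardos.
Composable and efficient mechanisms.
In \emph{Proceedings of STOC}, 2013.

\bibitem[Varian(2007)]{Varian}
H.~R. Varian.
Position auctions.
\emph{International Journal of Industrial Organization}, 25(6):1163--1178, 2007.

\end{thebibliography}

\end{document}
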